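\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Fact}{Fact}
\newtheorem{Def}{Definition}
\newtheorem*{Def*}{Definition}
\newtheorem{Algo}{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ud}{\mathsf{U}(d)}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Bn}{\mathsf{B}_n}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\cof}{cof}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

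\title{The memory of a Hadamard test:\\ Estimating the determinant of a unitary with $d$ queries\\ and polylogarithmically many qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hadamard test for the determinant of an unknown unitary $U\in\Ud$ needs $d$ controlled queries to $U$. The known tests that attain this count store a totally antisymmetric state of $d$ qudits. We determine how far this memory can be reduced, in the model of unitary circuits with arbitrary gates and no queries to $U^*$.
We first show that a $d$-query estimator of $\Re\det U$ with outputs in $[-1,1]$ and no bias needs $2d-O(\log d)$ qubits, which is tight up to the logarithmic term.
We then show that a small bias reduces the memory exponentially. For $0<\eps\le1/2$, there is a circuit with exactly $d$ queries and $O(\log^2 d\cdot\log\frac{\log d}{\eps})$ qubits that has an amplitude within $\eps$ of $\det U$ for every $U$. For $\eps\ge 2^{-d}$ this is optimal up to a factor polylogarithmic in $d$.

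Similar upper bounds hold for additive estimation of the permanent and of highest-weight matrix elements of irreducible representations, and for approximate complex conjugation of $U$ with $d-1$ queries. The construction is a coherent counterpart of a strategy for the mirror game.
\end{abstract}

\section{Introduction}

A global property of an unknown unitary $U\in\Ud$ can be much cheaper to measure than $U$ itself. Tomography at constant precision takes $\Theta(d^2)$ queries~\cite{HKOT23}. The determinant, in contrast, appears as a phase after $d$ queries, because the totally antisymmetric state $\Omega$ of $d$ qudits satisfies
\[
U^{\otimes d}\,\Omega=\det U\cdot\Omega .
\]
Agerskov and Splittorff~\cite{AS25} combine this identity with phase estimation. Suruga~\cite{Sur25} treats general functions on $\Ud$ by a generalized Hadamard test, which uses only controlled queries to $U$. He characterizes the number of queries needed for a small Haar-averaged bias, and finds $\Theta(d)$ for the determinant. His test also covers the matrix elements of irreducible representations, of which the determinant is a one-dimensional example.

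For the determinant, then, the order of the query count cannot be improved. The memory of these algorithms is another matter. Both reserve a qudit for each tensor factor, and so use $\Theta(d\log d)$ qubits. A routine compression brings this to about $2d$, which is still exponential in the number of qubits on which $U$ acts. The protocol that turns $d-1$ queries to $U$ into its complex conjugate $\overline U$~\cite{MSM19,EHM+23} stores a similar antisymmetric state.

Some protocols for unknown unitaries do run on little quantum memory, but they make many more queries. The tomography algorithm of~\cite{HKOT23} acts on a single qudit. So does the randomized inversion protocol of~\cite{Che26}, which makes $O(d^3)$ queries at constant error. Memory lower bounds for parallel multi-copy conjugation appear in~\cite{Mul26}. To our knowledge, it has been open whether $O(d)$ controlled queries to $U$ and $o(d)$ qubits suffice to estimate $\det U$.

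\subsection{Our contributions}

We show that the answer depends sharply on the bias. There are two main results.
\begin{enumerate}
\item[(i)] For $d$-query estimators of $\Re\det U$ with outputs in $[-1,1]$, we determine the optimal number of qubits as a function of the averaged bias, up to a factor polylogarithmic in $d$. It is $2d\pm O(\log d)$ at bias zero, and polylogarithmic at any inverse-polynomial bias.
\item[(ii)] The upper bound holds uniformly in $U$, and also for the permanent. It yields small-memory algorithms under the Probably Approximately Correct (PAC) criterion.
\end{enumerate}
All circuits are unitary, with one measurement at the end. Their gates are arbitrary, and every qubit is counted. Throughout, $d\ge2$, logarithms are to base two, and
\[
s(d,\eps):=\log^2 d\cdot\log\frac{\log d}{\eps}.
\]

\subsubsection{First result}

We use the accuracy measure of~\cite{Sur25}. If an algorithm $\mathcal A$ has expected output $\mu(U)$, its \emph{averaged bias} for $f$ is
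\[
\Bias(\mathcal A,f):=\int_{\Ud}|\mu(U)-f(U)|^2\,dU ,
\]
where $dU$ is the Haar probability measure.

\begin{Def*}
$\Mem_\eps(d)$ is the least number of qubits of an algorithm $\mathcal A$ that makes $d$ controlled queries to $U$, has outputs in $[-1,1]$, and satisfies $\Bias(\mathcal A,\Re\det)\le\eps$.
\end{Def*}

The outputs lie in the range of the function, as in~\cite[Definition~1]{Sur25}. The count $d$ is the smallest possible, since with fewer queries the averaged bias is at least $1/2$ (see Section~\ref{sec:lower}).

\begin{Thm}\label{thm:bias}
We have $\Mem_0(d)=2d\pm O(\log d)$. For $0<\eps\le1/2$,
\[
\min\Big\{2d,\ \frac18\log\frac1\eps\Big\}-O(\log d)\ \le\ \Mem_\eps(d)\ \le\ O\big(s(d,\eps)\big).
\]
\end{Thm}

\paragraph{Remarks on Theorem~\ref{thm:bias}.}
\begin{itemize}
\item If $U$ acts on $q$ qubits, then $O(q^2\log q)$ qubits suffice for any constant bias, whereas bias zero requires about $2^{q+1}$.
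\item Trivially $\log d\le\Mem_\eps(d)\le\Mem_0(d)$. Hence $\Mem_\eps(d)$ equals $\log d+\min\{d,\log(1/\eps)\}$ up to a factor $O(\log^2d)$. At constant $\eps$, we leave open the gap between $\log d$ and $\log^2d\log\log d$.
\item The resources counted are queries and qubits. Some of our gates come from existence arguments, and we do not claim that they have efficient implementations.
\end{itemize}

\subsubsection{Second result}

The algorithm behind Theorem~\ref{thm:bias} is the ordinary Hadamard test, applied to a circuit of the following kind.

\begin{Def*}
A circuit $\CC(U)$ \emph{computes $f$ with error $\eps$} if $|\bra0\CC(U)\ket0-f(U)|\le\eps$ for every $U\in\Ud$.
\end{Def*}

\begin{Thm}\label{thm:uniform}
Let $0\le\eps\le1/2$.
\begin{itemize}
\item If a circuit on $S$ qubits with $T$ controlled queries to $U$ computes $\det$ with error $\eps$, then
\[
S+\log T\ge\min\Big\{2d,\ \frac14\log\frac1\eps\Big\}-O(\log d).
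\]
\item If $\eps>0$, each of $\det$ and $\per$ is computed with error $\eps$ by a circuit on $O(s(d,\eps))$ qubits that makes exactly $d$ uncontrolled queries to $U$.
\end{itemize}
\end{Thm}

Here $\log(1/0)=\infty$. Thus a circuit that computes the determinant exactly needs $2d-O(\log d)$ qubits even if it may make polynomially many queries.

Since $|\det U|=1$, the approximate circuit nearly restores its memory, so it can be used as a coherent subroutine. We obtain the following algorithms, each with memory polylogarithmic in $d$, $1/\eta$ and, where it occurs, $m$.
\begin{itemize}
\item The determinant is estimated to precision $\eta$, with constant confidence, from the optimal number $O(d/\eta)$ of controlled queries.
\item Highest-weight matrix elements of degree $m$ are estimated with $O(m\eta^{-2}\log\frac1\delta)$ controlled queries and failure probability $\delta$. This is the query bound of~\cite{Sur25}, whose test uses $\Omega(m\log d)$ qubits.
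\item The conjugate $\overline U$ is implemented, up to a phase and error $\eta$, with $d-1$ queries.
\end{itemize}

\subsection{Proof techniques}

Both bounds start from one reformulation. Call the qudit sent to the oracle a \emph{question}, and the qudit that returns an \emph{answer}. Remove the oracle from a $d$-query circuit, and supply the $d$ qudits of $\Omega$ as the answers. The Haar correlation of the circuit's amplitude with $\det U$ equals the amplitude with which its $d$ questions then form the state $\Omega$. So the circuit has to read $\Omega$ as a stream and write $\Omega$ as a stream, and it must write the $t$-th qudit \emph{before} it reads the $t$-th qudit.

\paragraph{Lower bounds.}
The first $i$ questions depend on only $i-1$ answers. Hence an $i$-body observable of the written qudits can be correlated only with observables of order less than $i$ of the unread qudits. Running the circuit backwards gives the same statement with the two sides exchanged. If there is no error, the two statements exclude every correlation, and the memory has to purify both sides separately.

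\paragraph{Upper bounds.}
In the computational basis, the task is to name every symbol once while staying one step ahead of a random permutation. This resembles the mirror game of Garg and Schneider~\cite{GS19}. Feige~\cite{Fei19} gave a strategy for that game with $O(\log^3 d)$ bits of memory, given a random list or a random opponent. It mirrors most moves, and it takes the remaining moves from sets of geometrically growing size, failing with probability $2^{-k}$ at each scale for a parameter $k$. We borrow this pattern. We echo the answers that lie in one half of the alphabet, and pass the others to a circuit for half the dimension.

The new difficulty is coherence. The questions must form a uniform signed superposition of all permutations, and no record of them may remain. We handle this with Lemma~\ref{lem:boundary}, which uses the mechanism of teleportation and remote state preparation~\cite{BBC+93,BDS+01}. At a cost of $O(k\log d)$ qubits, it lets us choose almost freely the joint state of the memory and the two streams, after the first $k$ steps and before the last $k$ steps. The usual correction is never applied to the qudits that have already left. Instead we relabel the rest of the stream, which the symmetry of $\Omega$ permits. A suitable choice of the two boundary states reduces the loss of one halving step from about $1/2$ to $2^{1-k}$.

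\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up the model and the streaming reformulation. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds, and can be read independently. Section~\ref{sec:app} gives the applications. Two elementary lemmas are proved in Appendix~\ref{sec:appendix}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. A \emph{contraction} is an operator of norm at most one. Identity tensor factors are often omitted, and binomial coefficients outside their usual range are zero.

The \emph{marginal} of a vector $\xi$ on some registers is the partial trace of $\ket\xi\bra\xi$ over the others. We use two standard properties of marginals.
\begin{itemize}
\item If $\|\xi\|,\|\xi'\|\le1$, their marginals differ by at most $2\|\xi-\xi'\|$ in trace norm.
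\item Let $\xi\in A\otimes B$ and $\xi'\in A\otimes B'$. If the marginal of $\xi'$ on $A$ is $c$ times that of $\xi$, where $0\le c\le1$, then $\xi'=(I\otimes L)\xi$ for a contraction $L$. This follows from the Schmidt decomposition.
\end{itemize}

\subsection{Prerequisites from representation theory}

We treat two cases together. Either $\chi$ is the sign of a permutation and $\Delta=\det$, or $\chi=1$ and $\Delta=\per$. For $A=\{a_1<\dots<a_k\}\subseteq[n]$, put
\[
\ket A:=\frac1{\sqrt{k!}}\sum_{\pi\in\mathfrak S_k}\chi(\pi)\ket{a_{\pi(1)},\dots,a_{\pi(k)}}\in(\C^n)^{\otimes k}.
\]
These vectors are orthonormal. Let $\HH_k$ be their span, and let $\Omega=\Omega_n:=\ket{[n]}$. Then $\bra\Omega Z^{\otimes n}\ket\Omega=\Delta(Z)$ for every $n\times n$ matrix $Z$. For $i\le k$,
\begin{equation}\label{eq:split}
\ket A=\binom ki^{-1/2}\sum_{B\subseteq A,\ |B|=i}\pm\ket B\ket{A\setminus B}.
\end{equation}
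In particular $\HH_k\subseteq\HH_i\otimes\HH_{k-i}$, and any $k$ qudits of $\Omega$ are maximally mixed on $\HH_k$.

Let $\Bn$ be the group of $n\times n$ signed permutation matrices. Define $\omega(g)\in\{\pm1\}$ by $g^{\otimes n}\Omega=\omega(g)\Omega$.

\begin{Fact}\label{fact:signed}
Each $\HH_k$ is irreducible under $g\mapsto g^{\otimes k}$, $g\in\Bn$. Moreover $\E_{g\in\Bn}\,\omega(g)g^{\otimes n}=\ket\Omega\bra\Omega$.
\end{Fact}

\begin{proof}
The diagonal matrices act on the vectors $\ket A$ by distinct characters, and the permutation matrices act transitively on the $k$-sets. This gives irreducibility. In the second statement, the average over diagonal matrices annihilates every string in which some symbol occurs an even number of times. Only the permutations of $[n]$ survive, and the average over permutation matrices projects their span onto $\Omega$.
\end{proof}

\begin{Lem}\label{lem:design}
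Let $N=\binom nk$. There is a probability distribution $w$ on $\Bn$, supported on at most $3N^4$ elements, such that for $j\in\{k,n-k\}$ and every $F\in\End(\HH_j)$,
\[
\sum_g w_g\,g^{\otimes j}F(g^*)^{\otimes j}=\frac{\Tr F}{N}\,I_{\HH_j}.
\]
\end{Lem}

For the rest of this subsection, let $\Delta=\det$ and $n=d$. Then $\HH_j=\Lambda^j\C^d$ is a representation of $\Ud$. The determinant occurs exactly once in $(\C^d)^{\otimes d}$, so
\begin{equation}\label{eq:haar}
\int\overline{\det U}\;U^{\otimes d}\,dU=\ket\Omega\bra\Omega .
\end{equation}
The next fact is a case of Pieri's rule~\cite{FH91}.

\begin{Fact}\label{fact:pieri}
Under conjugation by $\Ud$, there is an orthogonal decomposition
\[
\End(\HH_j)=\bigoplus_{i=0}^{\min\{j,d-j\}}\VV_i^{(j)},
\]
where $\VV_i^{(j)}$ is irreducible with highest weight $(1^i,0^{d-2i},(-1)^i)$. These representations are self-dual, and $\VV_0^{(j)}$ consists of the scalars.
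\end{Fact}

The elements of $\VV_i^{(j)}$ are $i$-body observables, in the following quantitative sense.

\begin{Lem}\label{lem:body}
Every $F\in\VV_i^{(j)}$ is the compression to $\HH_j$ of an operator $\widetilde F$ that acts on only $i$ of the $j$ qudits and has $\|\widetilde F\|\le\binom ji\|F\|_2$. The $i$ qudits may be chosen arbitrarily.
\end{Lem}

Lemmas~\ref{lem:design} and~\ref{lem:body} are proved in Appendix~\ref{sec:appendix}.

\subsection{Algorithms and their complexity}

\begin{Def}
A \emph{circuit on $S$ qubits} with $T$ queries is a product
\[
\CC(U)=G_T\,Q(U)\,G_{T-1}\cdots G_1\,Q(U)\,G_0
\]
on a space $\C^d\otimes\mathcal K$ of dimension at most $2^S$, where the $G_t$ are unitaries independent of $U$. For uncontrolled queries, $Q(U)=U\otimes I$. For controlled queries, $Q(U)=P_0+P_1(U\otimes I)$, where $P_0,P_1$ project onto the two values of a qubit of $\mathcal K$. An \emph{algorithm} measures $\CC(U)\ket0$ and outputs a function of the outcome.
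\end{Def}

It is more convenient to work with contractions than with unitaries.

\begin{Def}
A \emph{program} of length $m$ over $\C^n$ consists of memory spaces $M_1,\dots,M_m$ and contractions
\[
W_0:\C\to\C^n\otimes M_1,\qquad W_t:\C^n\otimes M_t\to\C^n\otimes M_{t+1}\quad(0<t<m),\qquad W_m:\C^n\otimes M_m\to\C .
\]
Its \emph{width} is $\max_t\dim M_t$, and its \emph{amplitude} is $a(Z)=W_m(Z\otimes I)W_{m-1}\cdots W_1(Z\otimes I)W_0$. It is \emph{full} if $m=n$.
\end{Def}

\begin{Lem}\label{lem:compile}
For a program of length $m$ and width $D$ over $\C^d$, there is a circuit with $m$ uncontrolled queries, on a space of dimension $(m+2)dD$, such that $\bra0\CC(U)\ket0=a(U)$.
\end{Lem}

\begin{proof}
Embed each $M_t$ in $\C^D$, embed $\C$ in $\C^d\otimes\C^D$ as the line of $\ket0$, and extend each $W_t$ by zero. Add a counter with values $0,\dots,m+1$, initially $0$. Let $G_t$ act on the counter values $0$ and $t+1$ as a unitary dilation of $W_t$, and as the identity on the other values. The value $t+1$ is unoccupied before $G_t$ is applied. Hence $G_t$ transforms the component with counter $0$ by $W_t$.
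\end{proof}

The same proof applies if $W_0$ has domain $\C^d$ and $W_m$ has codomain $\C^d$. In that case $a(U)$ is a matrix, and it equals $(I\otimes\bra0)\,\CC(U)\,(I\otimes\ket0)$.

We now give the streaming reformulation. Take a full program over $\C^n$, together with question registers $X_1,\dots,X_n$ and answer registers $Y_1,\dots,Y_n$, each a copy of $\C^n$. Regard $W_t$ as a map from $Y_t\otimes M_t$ to $X_{t+1}\otimes M_{t+1}$, where $W_0$ has no input and $W_n$ has no output. Composing along the memory alone gives a contraction
\[
\Gamma:=W_n\cdots W_0:\ Y_1\otimes\dots\otimes Y_n\to X_1\otimes\dots\otimes X_n ,
\]
which we call the \emph{transfer operator}. Expanding each $Z$ in matrix units gives
\begin{equation}\label{eq:transfer}
a(Z)=\sum_{x,y\in[n]^n}\bra x\Gamma\ket y\prod_{t=1}^nZ_{y_tx_t}=\Tr\big(\Gamma Z^{\otimes n}\big).
\end{equation}

\begin{Def}
The \emph{fidelity} of a full program is $\gamma:=|\bra\Omega\Gamma\ket\Omega|$. For $1\le t\le n$, its \emph{forward} and \emph{backward vectors} are
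\[
\Phi_t:=W_{t-1}\cdots W_0\,\Omega_Y,\qquad\Psi_t:=W_t^*\cdots W_n^*\,\Omega_X .
\]
Both lie in $X_{\le t}\otimes M_t\otimes Y_{\ge t}$.
\end{Def}

We always adjust the phase of $W_0$ so that $\gamma=\bra\Omega\Gamma\ket\Omega=\langle\Psi_t|\Phi_t\rangle$. For $\Delta=\det$, Equations~\eqref{eq:haar} and~\eqref{eq:transfer} give
\begin{equation}\label{eq:corr}
\gamma=\Big|\int\overline{\det U}\;a(U)\,dU\Big| .
\end{equation}

The following program is the usual test in compressed form. It stores the unsent questions and the received answers.

\begin{Algo}[Storage program]\label{algo:storage}
Let $M_t=\HH_{n-t}\otimes\HH_{t-1}$. The gate $W_0$ prepares $\Omega\in X_1\otimes\HH_{n-1}$. For $0<t<n$, the gate $W_t$ applies the inclusion $\HH_{n-t}\subseteq X_{t+1}\otimes\HH_{n-t-1}$ and the orthogonal projection $\HH_{t-1}\otimes Y_t\to\HH_t$. The gate $W_n$ applies $\bra\Omega$ to $\HH_{n-1}\otimes Y_n$.
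\end{Algo}

The storage program has $\Gamma=\ket\Omega\bra\Omega$, so its amplitude is exactly $\Delta$. Its memory spaces have dimensions $\binom nt\binom n{t-1}\le4^n$. Its forward and backward vectors both equal $\Omega\otimes\Omega$, with one copy on $X_{\le t}\otimes\HH_{n-t}$ and the other on $\HH_{t-1}\otimes Y_{\ge t}$.

\section{Lower bound}\label{sec:lower}

In this section $\Delta=\det$.

\begin{Prop}\label{prop:lower}
Let a full program over $\C^d$ have width $D$ and fidelity at least $1-\eps$, where $0\le\eps\le1/2$. For $1\le t\le d/2$ and $N=\binom dt$,
\begin{equation}\label{eq:rank}
dD\ge\frac{N^2}{16\,(1+25\eps N^8)} .
\end{equation}
Consequently $\log D\ge\min\{2d,\frac14\log\frac1\eps\}-O(\log d)$.
\end{Prop}

\begin{proof}
We define an operator $\sigma$ of rank at most $dD$, and show that it is nearly proportional to the identity on a space of dimension $N^2$.

\paragraph{The operator $\sigma$.}
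Let $\Xi$ be obtained from $\Phi_t$ by projecting $X_{\le t}$ onto $\HH_t$. This projection fixes $\Psi_t$, so $\langle\Psi_t|\Xi\rangle\ge1-\eps$. Hence $\Phi_t$, $\Psi_t$ and $\Xi$ have norms in $[1-\eps,1]$, and
\[
\|\Xi-\Psi_t\|^2\le2\eps,\qquad\|\Xi-\Phi_t\|^2=\|\Phi_t\|^2-\|\Xi\|^2\le2\eps .
\]
Let $\sigma$ be the marginal of $\Xi$ on $X_{\le t}\otimes Y_{>t}$. It is supported on $\HH_t\otimes\HH_{d-t}$, and $1/4\le\Tr\sigma\le1$. Its rank is at most $\dim(M_t\otimes Y_t)\le dD$.

Complete each map $\rho\mapsto W_u\rho W_u^*$ with $u<t$ to a quantum channel by adding a completely positive map. Apply these channels to $\Omega_Y$, and let $\rho_\to$ be the resulting state of $X_{\le t}\otimes Y_{>t}$. It exceeds the marginal of $\Phi_t$ by a positive operator of trace $1-\|\Phi_t\|^2\le2\eps$. Define $\rho_\leftarrow$ in the same way from $W_d^*,\dots,W_t^*$ and $\Omega_X$. Then
\begin{equation}\label{eq:close}
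\|\sigma-\rho_\to\|_1,\ \|\sigma-\rho_\leftarrow\|_1\ \le\ 2\sqrt{2\eps}+2\eps\ \le\ 5\sqrt\eps .
\end{equation}

\paragraph{All correlations are small.}
Let $F\in\VV_i^{(t)}$ and $F'\in\VV_j^{(d-t)}$ have Hilbert--Schmidt norm one, where $0\le i,j\le t$ and $(i,j)\ne(0,0)$. We extend both by zero to the full tensor powers. We claim that
\begin{equation}\label{eq:coef}
|\Tr\sigma(F\otimes F')|\le5\sqrt\eps\,N .
\end{equation}

Suppose first that $i\le j$. By Lemma~\ref{lem:body}, we may replace $F$ in~\eqref{eq:coef} by an operator $\widetilde F$ on $X_{\le i}$ of norm at most $\binom ti\le N$. The channels produce $X_{\le i}$ from the first $i':=\max\{i-1,0\}$ answers. The later channels preserve the trace, and they touch neither $X_{\le i}$ nor $Y_{>t}$. Therefore
\[
\Tr\rho_\to(\widetilde F\otimes F')=\bra\Omega\,O\otimes I\otimes F'\,\ket\Omega
\]
for some operator $O$ on $Y_{\le i'}$, which we may compress to $\HH_{i'}$. As a function of $(O,F')$, the right side is a $\Ud$-invariant bilinear form on $\End(\HH_{i'})\times\VV_j^{(d-t)}$. Since $i'<j$, it vanishes by Fact~\ref{fact:pieri} and Schur's lemma. Now~\eqref{eq:close} gives~\eqref{eq:coef}.

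Suppose next that $i>j$. Replace $F'$ by an operator $\widetilde F'$ on the last $j$ answers, of norm at most $\binom{d-t}j\le N$. The backward channels produce these answers from the last $j':=\max\{j-1,0\}$ questions. Therefore
\[
\Tr\rho_\leftarrow(F\otimes\widetilde F')=\bra\Omega\,F\otimes I\otimes O\,\ket\Omega
\]
for some $O\in\End(\HH_{j'})$. This vanishes because $j'<i$, and~\eqref{eq:coef} follows again.

\paragraph{The rank.}
Expand $\sigma$ in an orthonormal basis of $N^4$ product operators adapted to Fact~\ref{fact:pieri}. The coefficient of the scalar element $I/N$ is at most $1/N$, and~\eqref{eq:coef} bounds all the others. Thus $\|\sigma\|_2^2\le N^{-2}+25\eps N^6$. The inequality $\operatorname{rank}\sigma\ge(\Tr\sigma)^2/\|\sigma\|_2^2$ now gives~\eqref{eq:rank}.

The last assertion is trivial if $\eps d^8>1$. Otherwise, take the largest $t\le d/2$ with $\eps N^8\le1$, so that $dD\ge N^2/416$. If $t=\lfloor d/2\rfloor$, then $N\ge2^d/(d+1)$. If not, then $dN\ge\binom d{t+1}>\eps^{-1/8}$. Either case gives the assertion.
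\end{proof}

It remains to extract a full program from an algorithm or a circuit.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:bias}]
Let $\psi(U)=\CC(U)\ket0$ be the final state of an algorithm on $S$ qubits as in the definition of $\Mem_\eps(d)$. Its expected output is $\mu(U)=\bra{\psi(U)}O\ket{\psi(U)}$ for a Hermitian contraction $O$. Since $\int\overline{\det U}\,\Re\det U\,dU=1/2$, the Cauchy--Schwarz inequality gives
\[
\Big|\int\overline{\det U}\,\mu(U)\,dU\Big|\ge\frac12-\sqrt\eps .
\]
Write $\psi=\psi_0+\dots+\psi_d$, where $\psi_j$ is homogeneous of degree $j$ in the entries of $U$. The Haar measure is invariant under $U\mapsto e^{i\theta}U$, so only the term $\bra{\psi_0}O\ket{\psi_d(U)}$ of $\mu$ contributes to the integral. Put $\varphi=G_0\ket0$. Then $\|\psi_0\|\le\|P_0\varphi\|$ and
\[
\psi_d(U)=G_dP_1(U\otimes I)\cdots G_1P_1(U\otimes I)\,P_1\varphi .
\]
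Since $2\|P_0\varphi\|\,\|P_1\varphi\|\le1$, rescaling the first and last factors shows that $2\bra{\psi_0}O\ket{\psi_d(U)}$ is the amplitude of a full program of width at most $2^S$. By~\eqref{eq:corr}, its fidelity is at least $1-2\sqrt\eps$. For $0\le\eps\le1/16$, Proposition~\ref{prop:lower} gives the claimed bound. For larger $\eps$ the bound is trivial.
\end{proof}

With fewer than $d$ queries, the same phase invariance makes $\mu$ orthogonal to $\det$ and to $\overline{\det}$. The averaged bias is then at least $\int(\Re\det U)^2\,dU=1/2$, as stated in the introduction.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:uniform}]
We gather all queries into one direct sum, as is done for transducers~\cite{BJY24}. Let $\mathcal S$ be the space of the circuit, and let $\mathcal L=(P_1\mathcal S)^{\oplus T}\cong\C^d\otimes\C^D$, where $D\le T2^S$. Define a unitary on $\mathcal S\oplus\mathcal L$ as follows. First apply $G_0$ to $\mathcal S$. Then, for $u=1,\dots,T$, swap $P_1\mathcal S$ with the $u$-th summand of $\mathcal L$ and apply $G_u$ to $\mathcal S$.

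The blocks $B:\mathcal S\to\mathcal L$, $K:\mathcal L\to\mathcal L$ and $B':\mathcal L\to\mathcal S$ of this unitary are contractions. Their components are
\[
B_u=P_1G_{u-1}P_0\cdots P_0G_0,\qquad K_{vu}=P_1G_{v-1}P_0\cdots P_0G_uP_1\quad(v>u),\qquad B'_u=G_TP_0\cdots P_0G_uP_1,
\]
and $K_{vu}=0$ for $v\le u$. Expanding every query as $P_0+P_1(U\otimes I)$ shows that the degree-$d$ part of $\bra0\CC(U)\ket0$ is
\[
\bra0B'(U\otimes I)\big(K(U\otimes I)\big)^{d-1}B\ket0 .
\]
This is the amplitude of a full program of width $D$. The parts of other degrees are orthogonal to $\det$, so by~\eqref{eq:corr} its fidelity is at least $1-\eps$. Proposition~\ref{prop:lower} finishes the proof.
\end{proof}

\section{Upper bound}\label{sec:upper}

In this section $\Delta$ is either $\det$ or $\per$. We first show that the forward vector at time $k$ and the backward vector at time $n-k+1$ can be replaced by any vectors with the right supports. The replacements need not be produced by any program.

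\begin{Lem}[Free boundaries]\label{lem:boundary}
Let $1\le k\le n/2$, $\ell=n-k+1$ and $N=\binom nk$. Take a full program over $\C^n$ of width $D$, and put $W=W_{n-k}\cdots W_k$. Let
\[
\Phi\in X_{\le k}\otimes M_k\otimes Y_{\ge k},\qquad\Psi\in X_{\le\ell}\otimes M_\ell\otimes Y_{\ge\ell}
\]
have norm at most one. Assume that the marginal of $\Phi$ on $X_{\le k}\otimes Y_{>k}$ is supported on $\HH_k\otimes\HH_{n-k}$, and that the marginal of $\Psi$ on $X_{<\ell}\otimes Y_{\ge\ell}$ is supported on $\HH_{n-k}\otimes\HH_k$. Then there is a full program of width at most $9N^8D$ whose fidelity is $|\bra\Psi W\ket\Phi|$.
\end{Lem}

\begin{proof}
Take $w$ from Lemma~\ref{lem:design}. Let $E$ be a register with basis $\ket{g,h}$, where $g$ and $h$ range over the support of $w$, so that $\dim E\le9N^8$. Define isometries on $X_{\le t}\otimes M_t\otimes Y_{\ge t}$ and new gates by
\begin{align*}
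J_t&:=\sum_{g,h}\sqrt{w_gw_h}\;\ket{g,h}\otimes g^{\otimes t}\otimes I_{M_t}\otimes h^{\otimes(n-t+1)},\\
W'_t&:=\sum_{g,h}\ket{g,h}\bra{g,h}\otimes(g\otimes I)\,W_t\,(h^*\otimes I)\qquad(k\le t\le n-k).
\end{align*}
Each $W'_t$ is a contraction, and $W'_tJ_t=J_{t+1}W_t$. Hence
\begin{equation}\label{eq:intertwine}
\bra{J_\ell\Psi}\,W'_{n-k}\cdots W'_k\,\ket{J_k\Phi}=\bra\Psi W\ket\Phi .
\end{equation}

Mark the objects of the storage program with a circle. By Lemma~\ref{lem:design}, the marginal of $J_k\Phi$ on $X_{\le k}\otimes Y_{>k}$ is $\|\Phi\|^2$ times the maximally mixed state on $\HH_k\otimes\HH_{n-k}$. That maximally mixed state is the marginal of $\Phi_k^\circ$. So there is a contraction
\[
L:Y_k\otimes M_k^\circ\to Y_k\otimes E\otimes M_k\qquad\text{with}\qquad L\Phi_k^\circ=J_k\Phi .
\]
The same argument on $X_{<\ell}\otimes Y_{\ge\ell}$ gives a contraction
\[
L':X_\ell\otimes M_\ell^\circ\to X_\ell\otimes E\otimes M_\ell\qquad\text{with}\qquad L'\Psi_\ell^\circ=J_\ell\Psi .
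\]

The new program uses $W_t^\circ$ for $t<k$ and for $t>n-k$. In between it uses $W'_t$, with $L$ applied just before $W'_k$ and $(L')^*$ just after $W'_{n-k}$. These two maps act only on the inputs of $W'_k$ and the outputs of $W'_{n-k}$, so they can be absorbed into those gates. By~\eqref{eq:intertwine}, the fidelity is $|\bra\Psi W\ket\Phi|$. For $t\le k$ and $t\ge\ell$, the memory is $M_t^\circ$, of dimension at most $N^2$. At the other times it is $E\otimes M_t$.
\end{proof}

We apply the lemma to a program that echoes half of the alphabet.

\begin{Algo}[Relay program]\label{algo:relay}
Let $n\ge2$ and $r=\lfloor n/2\rfloor$. Identify $\C^r$ with $R=\operatorname{span}\{\ket1,\dots,\ket r\}\subset\C^n$. Take an \emph{inner} full program over $\C^r$, with gates $V_0,\dots,V_r$ and memory spaces $K_1,\dots,K_r$. The relay program over $\C^n$ has memory $M=K_1\oplus\dots\oplus K_r$ at all times, and the following gates.
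\begin{itemize}
\item $W_0=V_0$.
\item For $0<t<n$, the gate $W_t$ is the identity on $R^\perp\otimes M$, is $V_j$ on $R\otimes K_j$ for $j<r$, and is zero on $R\otimes K_r$.
\item $W_n$ is $V_r$ on $R\otimes K_r$, and is zero on the orthogonal complement.
\end{itemize}
\end{Algo}

Each gate is a contraction, since its pieces have orthogonal domains and orthogonal ranges. The relay program forces the first question and the last answer to lie in $R$, which costs a factor $r/n$ in fidelity. The next proof weakens these constraints. It requires only that \emph{one of} the first $k$ questions and \emph{one of} the last $k$ answers lie in $R$.

\begin{Prop}[Halving]\label{prop:halving}
Let $1\le k\le n/2$ and $r=\lfloor n/2\rfloor$. Suppose that there is a full program over $\C^r$ of width $D$ and fidelity $\gamma$. Then there is a full program over $\C^n$ of width at most $9n\binom nk^8D$ and fidelity at least $(1-2^{1-k})\gamma$.
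\end{Prop}

\begin{proof}
Form the relay program, which has width at most $nD$, and keep the notation $\ell$ and $W$ of Lemma~\ref{lem:boundary}. For $1\le a,b\le k$, let $\Phi^a$ be the component of $\Phi_k$ with memory in $K_a$, and let $\Psi^b$ be the component of $\Psi_\ell$ with memory in $K_{r+1-b}$. Let $\Pi_X$ and $\Pi_Y$ project $X_{\le k}$ and $Y_{\ge\ell}$, respectively, onto $\HH_k$.

\paragraph{Step 1: matrix elements.}
Give colour $1$ to the symbols in $[r]$ and colour $0$ to the others. For $c\in\{0,1\}^n$ of weight $r$, let $\Omega_c$ be the unit vector that has $\Omega_r$ on the positions of colour $1$ and $\ket{[n]\setminus[r]}$ on the other positions. Then
\begin{equation}\label{eq:colour}
\Omega_n=\binom nr^{-1/2}\sum_c\chi(c)\,\Omega_c .
\end{equation}
Here $\chi(c)=1$ for the permanent. For the determinant, $\chi(c)$ is $-1$ raised to the number of pairs $i<j$ with $c_i=0$ and $c_j=1$.

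The transfer operator of the relay program annihilates $\Omega_c$ unless $c=u1$ for some $u\in\{0,1\}^{n-1}$ of weight $r-1$. It maps $\Omega_{u1}$ to a vector with colour string $1u$. In doing so it applies the inner transfer operator to the qudits of colour $1$, and leaves the other qudits unchanged and in order. So the image has overlap $\gamma$ with $\Omega_{1u}$. The sign $\chi(u1)\chi(1u)$ does not depend on $u$: it is $1$ for the permanent and $(-1)^{n-r}$ for the determinant. We absorb it into $W_0$.

The memory is in $K_a$ at time $k$ exactly when the first $k-1$ bits of $u$ have weight $a-1$. It is in $K_{r+1-b}$ at time $\ell$ exactly when the last $k-1$ bits of $u$ have weight $b-1$. Counting these strings gives
\begin{equation}\label{eq:element}
\bra{\Psi^b}W\ket{\Phi^a}=\gamma\,\binom{k-1}{a-1}\binom{k-1}{b-1}\binom{n+1-2k}{r+1-a-b}\Big/\binom nr .
\end{equation}
The operator $W$ touches neither $X_{\le k}$ nor $Y_{\ge\ell}$. Also $\Pi_X\Psi^b=\Psi^b$ and $\Pi_Y\Phi^a=\Phi^a$, because in each case the registers concerned are untouched qudits of $\Omega$. Hence~\eqref{eq:element} remains true with $\Pi_X\Phi^a$ and $\Pi_Y\Psi^b$ in place of $\Phi^a$ and $\Psi^b$.

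\paragraph{Step 2: norms.}
Let $P_e$ project $X_{\le k}$ onto a fixed colour string $e$ of weight $a$. Then $\bra AP_e\ket{A'}$ equals $1/\binom ka$ if $A=A'$ and $|A\cap[r]|=a$, and it is zero otherwise. Therefore $\|\Pi_XP_e\|\le\binom ka^{-1/2}$.

Expand $\Phi^a$ by~\eqref{eq:colour}. The strings that contribute have the form $c=vv'$, where $v$ has length $k-1$ and weight $a-1$, and $v'$ has length $n+1-k$ and weight $r+1-a$. The vector $W_{k-1}\cdots W_0\,\Omega_{vv'}$ has norm at most one, and it has colour string $1v$ on $X_{\le k}$. After $\Pi_X$ its norm is thus at most $\binom ka^{-1/2}$. Terms with different $v'$ remain orthogonal, since $v'$ is the colour string of $Y_{\ge k}$. The triangle inequality in $v$ and orthogonality in $v'$ give
\begin{equation}\label{eq:norm}
\|\Pi_X\Phi^a\|^2\le\frac{\binom{k-1}{a-1}^2\binom{n+1-k}{r+1-a}}{\binom ka\binom nr}.
\end{equation}
The same bound, with $b$ in place of $a$, holds for $\|\Pi_Y\Psi^b\|^2$. Indeed, the question strings that contribute to $\Psi^b$ have the form $v'v$, where $v$ has length $k-1$ and weight $b-1$. The corresponding term has colour string $v1$ on $Y_{\ge\ell}$ and $v'$ on $X_{\le\ell}$.

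\paragraph{Step 3: reweighting.}
Let $p=\frac{r+1}{n+1}=\binom nr\big/\binom{n+1}{r+1}$, and note that $p\ge1/2$. Define
\[
\Phi:=\sqrt p\,\sum_{a=1}^k\frac ka\,\Pi_X\Phi^a,\qquad\Psi:=\sqrt p\,\sum_{b=1}^k\frac kb\,\Pi_Y\Psi^b .
\]
The summands lie in orthogonal memory subspaces, and $\frac ka\binom{k-1}{a-1}=\binom ka$. By~\eqref{eq:norm} and Vandermonde's identity,
\[
\|\Phi\|^2\le\sum_{a=1}^k\binom ka\binom{n+1-k}{r+1-a}\Big/\binom{n+1}{r+1}\le1 ,
\]
and likewise $\|\Psi\|\le1$. The support conditions of Lemma~\ref{lem:boundary} hold as well. On $X_{\le k}$ in $\Phi$ and on $Y_{\ge\ell}$ in $\Psi$, they are enforced by the projections. The registers $Y_{>k}$ in $\Phi$ and $X_{<\ell}$ in $\Psi$ are untouched qudits of $\Omega$. Finally, \eqref{eq:element} gives
\[
\bra\Psi W\ket\Phi=\gamma\sum_{a,b\ge1}\binom ka\binom kb\binom{n+1-2k}{r+1-a-b}\Big/\binom{n+1}{r+1}.
\]
The factor multiplying $\gamma$ is the probability that a uniformly random $(r+1)$-subset of $[n+1]$ meets each of two fixed disjoint $k$-sets. It misses a given one with probability at most $(1-p)^k\le2^{-k}$. So $\bra\Psi W\ket\Phi\ge(1-2^{1-k})\gamma$, and Lemma~\ref{lem:boundary} completes the proof.
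\end{proof}

\begin{Prop}\label{prop:fidelity}
For $0<\eps\le1/2$, there is a full program over $\C^d$ of fidelity at least $1-\eps$ and width $2^{O(s(d,\eps))}$.
\end{Prop}

\begin{proof}
Let $k=\lceil\log(2\eps^{-1}\log d)\rceil$. Starting from $d$, halve the dimension, rounding down, until it is less than $2k$. This takes at most $\log d$ steps. In the final dimension use the storage program, which has fidelity $1$ and width at most $4^{2k}$. Then apply Proposition~\ref{prop:halving} once for each step. The resulting fidelity is at least $1-2^{1-k}\log d\ge1-\eps$, and the width is at most $4^{2k}(9d^{8k+1})^{\log d}$.
\end{proof}

Fidelity is an average-case quantity. To obtain a bound for every input, we randomize by signed permutations, and then sparsify the randomness as in Newman's theorem~\cite{New91}.

\begin{Prop}\label{prop:uniform}
For $0<\eps\le1/2$, there is a full program over $\C^d$ of width $2^{O(s(d,\eps))}$ whose amplitude is within $\eps$ of $\Delta(Z)$ for every $d\times d$ contraction $Z$.
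\end{Prop}

\begin{proof}
By Proposition~\ref{prop:fidelity}, take a program with amplitude $a$, width $D=2^{O(s(d,\eps))}$ and fidelity $\gamma\ge1-\eps/2$. For $g,h\in\mathsf B_d$, the function
\[
a_{g,h}(Z):=\omega(g)\omega(h)\,a(gZh)=\Tr\big[\omega(h)h^{\otimes d}\;\Gamma\;\omega(g)g^{\otimes d}\;Z^{\otimes d}\big]
\]
is again the amplitude of a program of width $D$. By Fact~\ref{fact:signed}, its mean over independent uniform $g,h$ is $\gamma\Delta(Z)$.

On the set of contractions, every $a_{g,h}$ is bounded by $1$ and is $d$-Lipschitz in the operator norm. This set has an $\eps/(8d)$-net with at most $(24d/\eps)^{2d^2}$ points. Sample $m$ independent pairs $(g,h)$. At a fixed point, Hoeffding's inequality for the real and imaginary parts shows that the sample average is within $\eps/4$ of $\gamma\Delta$, except with probability $4e^{-m\eps^2/64}$. So for some $m=O(d^2\eps^{-2}\log(d/\eps))$, one sample works on the whole net. Its average is within $\eps/2$ of $\gamma\Delta$ on all contractions, and hence within $\eps$ of $\Delta$.

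This average is the amplitude of a program of width $mD$. To see this, take the direct sum of the $m$ programs, and multiply the first and last gates by $m^{-1/2}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:bias} and~\ref{thm:uniform}]
Proposition~\ref{prop:uniform} and Lemma~\ref{lem:compile} give the circuits of Theorem~\ref{thm:uniform}. Control the circuit for $\det$ on one more qubit and perform the Hadamard test. This makes $d$ controlled queries and outputs $\pm1$ with mean $\Re\bra0\CC(U)\ket0$, so its averaged bias is at most $\eps^2\le\eps$. For bias zero, use the storage program instead, which takes $2d+O(\log d)$ qubits.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{PAC estimation}

An \emph{$(\eta,\delta)$-estimate} of $f$ is within $\eta$ of $f(U)$ with probability at least $1-\delta$, for every $U$. We assume $0<\eta,\delta\le1/2$. The algorithms below make independent runs and combine the outcomes classically. The qubit counts refer to one run.

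\begin{Cor}\label{cor:det}
An $(\eta,\delta)$-estimate of $\det U$ can be obtained with $O(\frac d\eta\log\frac1\delta)$ controlled queries and $O(s(d,\eta))$ qubits.
\end{Cor}

\begin{proof}
If $\CC(U)$ computes $\det$ with error $\eps$, then $\|\CC(U)\ket0-\det U\ket0\|\le\sqrt{2\eps}$. On an exact eigenvector, phase estimation~\cite{NC10} finds the eigenvalue to within $\eta/2$ with probability $9/10$. It uses $L=O(1/\eta)$ controlled applications and $O(\log(1/\eta))$ more qubits. Run it on $\CC(U)$ and $\ket0$. The final state differs from the ideal one by at most $L\sqrt{2\eps}$, which is at most $1/20$ for some $\eps=\Theta(\eta^2)$. Each run then succeeds with probability at least $4/5$. Take the medians of the real and imaginary parts over $O(\log(1/\delta))$ runs.
\end{proof}

The order $d/\eta$ is optimal for $\eta,\delta\le1/4$, even with unlimited memory. Indeed, $I$ and $e^{3i\eta/d}I$ are at distance at most $3\eta/d$, while their determinants differ by more than $2\eta$.

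Next, let $\pi_\lambda$ be the irreducible representation of $\Ud$ with highest weight $\lambda=(\lambda_1\ge\dots\ge\lambda_d)$, and let $m=\sum_i|\lambda_i|\ge1$.

\begin{Cor}\label{cor:irrep}
Let $v$ and $v'$ be unit vectors in the $\Ud$-orbit of a highest-weight vector of $\pi_\lambda$. An $(\eta,\delta)$-estimate of $f(U)=\bra v\pi_\lambda(U)\ket{v'}$ can be obtained with $O(\frac m{\eta^2}\log\frac1\delta)$ controlled queries and $O(s(d,\eta/m))$ qubits.
\end{Cor}

\begin{proof}
After multiplying $U$ on both sides by known unitaries, we may assume that $v=v'$ is the highest-weight vector. Form the tensor product of one $\Lambda^j\C^d$ for each column of length $j$ in the positive part of $\lambda$, and one $\overline{\Lambda^j\C^d}$ for each column of length $j$ in the negative part. The product of their highest-weight vectors generates $\pi_\lambda$. Hence $f=f_+\overline{f_-}$, where $f_+$ and $f_-$ are products of principal minors of $U$ whose sizes add up to $m$.

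A minor of size $j$ is $\det(J^*UJ)$ for an isometry $J:\C^j\to\C^d$, and $J^*UJ$ is a contraction. Proposition~\ref{prop:uniform} thus gives a program of length $j$ that approximates it within $\eta/(2m)$; the case $j=1$ is exact. Concatenating programs multiplies their amplitudes and does not increase the largest width. By Lemma~\ref{lem:compile}, we obtain circuits $\CC_\pm$ with $m$ queries in total, whose amplitudes satisfy $|a_+\overline{a_-}-f|\le\eta/2$.

Place the two circuits on separate registers. As in the generalized Hadamard test~\cite{Sur25}, prepare a control qubit in $(\ket0+\ket1)/\sqrt2$, and run $\CC_-$ when it is $0$ and $\CC_+$ when it is $1$. The two branches have inner product $a_+\overline{a_-}$. Measuring the control in the Pauli $X$ or $Y$ basis gives a $\pm1$ variable whose mean is its real or imaginary part. Hoeffding's inequality finishes the proof.
\end{proof}

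\subsection{Complex conjugation}

\begin{Cor}\label{cor:conj}
For $0<\eta\le1/2$, there is a circuit on $O(s(d,\eta))$ qubits with $d-1$ uncontrolled queries such that
\[
\big\|\,\CC(U)\ket\psi\ket0-\det U\cdot\overline U\ket\psi\ket0\,\big\|\le\eta
\]
for every $U\in\Ud$ and every unit vector $\psi\in\C^d$.
\end{Cor}

The count $d-1$ is that of the exact protocol~\cite{MSM19}, and fewer queries cannot reach a small error~\cite{EHM+23}.

\begin{proof}
Let $\eps=c\eta^2$ for a small constant $c>0$. Take the program of Proposition~\ref{prop:fidelity} for $\Delta=\det$, with width $D$ and fidelity $\gamma\ge1-\eps$. Feed the questions of one copy to a second copy as its answers. The combined transfer operator is $\Gamma^2$, and $\gamma_2:=\bra\Omega\Gamma^2\ket\Omega$ satisfies
\[
|\gamma_2-\gamma^2|=\big|\bra\Omega\Gamma\,(I-\ket\Omega\bra\Omega)\,\Gamma\ket\Omega\big|\le1-\gamma^2 .
\]
Thus $|\gamma_2-1|\le4\eps$.

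The combination runs two steps ahead, in that it writes $X_{t+1}$ before it reads $Y_t$. We can therefore connect $X_{t+1}$ to $Y_t$ by a query for $t=1,\dots,d-1$, leaving $X_1$ and $Y_d$ open. This defines a $d\times d$ matrix
\[
b(Z)_{yx}:=d\sum_{x_2,\dots,x_d}\ \sum_{y_1,\dots,y_{d-1}}\bra{x,x_2,\dots,x_d}\Gamma^2\ket{y_1,\dots,y_{d-1},y}\prod_{t=1}^{d-1}Z_{y_tx_{t+1}} .
\]
It factors as $b(Z)=B_{\rm out}B(Z)B_{\rm in}$, where
\[
B_{\rm in}\ket x=\sqrt d\,(\bra x\otimes I)W_0,\qquad\bra yB_{\rm out}=\sqrt d\,W_d(\ket y\otimes I).
\]
The middle factor $B(Z)$ alternates $d-1$ queries with $d$ contractions, on memory of dimension at most $D^2$. For $0\le t<d$, the $t$-th contraction is $W_t$ of the first copy followed by $W_{t+1}$ of the second. Note that $\|B_{\rm in}\|_2^2\le d$ and $\|B_{\rm out}\|_2^2\le d$.

For $g,h\in\mathsf B_d$, put $b_{g,h}(Z)=\omega(g)\omega(h)\,g^*\,b(gZh)\,h^*$. This amounts to replacing $\Gamma^2$ by $\omega(g)\omega(h)\,h^{\otimes d}\Gamma^2g^{\otimes d}$, whose mean is $\gamma_2\ket\Omega\bra\Omega$. By the Leibniz formula,
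\[
\E\,b_{g,h}(Z)=(-1)^{d-1}\gamma_2\cof(Z),
\]
where $\cof(Z)$ is the matrix of cofactors. For unitaries, $\cof(U)=\det U\cdot\overline U$. By Schur's lemma we also have $\E\,hB_{\rm in}^*B_{\rm in}h^*\le I$ and $\E\,g^*B_{\rm out}B_{\rm out}^*g\le I$.

On contractions $Z$, these three random matrices have norm at most $d$, and $b_{g,h}$ is $d^2$-Lipschitz. Apply the sampling argument of Proposition~\ref{prop:uniform} to each entry. It gives $m=(d/\eps)^{O(1)}$ pairs $(g_i,h_i)$ for which all three sample averages are within $\eps$ of their means in operator norm, uniformly in $Z$. The sample average of $b_{g,h}(Z)$ equals
\[
\Big(\frac1{\sqrt m}\sum_i\bra i\otimes g_i^*B_{\rm out}\Big)\Big(\bigoplus_i\omega(g_i)\omega(h_i)B(g_iZh_i)\Big)\Big(\frac1{\sqrt m}\sum_i\ket i\otimes B_{\rm in}h_i^*\Big),
\]
and the two outer factors have squared norm at most $1+\eps$. Divide each of them by $\sqrt{1+\eps}$, multiply by $(-1)^{d-1}$, and apply the matrix version of Lemma~\ref{lem:compile}. The resulting circuit has $(I\otimes\bra0)\,\CC(U)\,(I\otimes\ket0)$ within $O(\eps)$ of the unitary $\det U\cdot\overline U$. Since $\CC(U)$ is unitary, its error on each state is $O(\sqrt\eps)$, which is at most $\eta$ when $c$ is small enough.
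\end{proof}

\appendix
\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
By Fact~\ref{fact:signed} and Schur's lemma, the uniform distribution satisfies both identities. In the basis $\ket A\bra B$, conjugation by $g^{\otimes j}$ on $\End(\HH_j)$ is a real $N^2\times N^2$ matrix. The two values of $j$ together therefore assign to each $g$ a point of $\mathbb R^{2N^4}$. By Carath\'eodory's theorem, the average of these points is a convex combination of at most $2N^4+1\le3N^4$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:body}]
Let $\iota:\End(\HH_i)\to\End(\HH_j)$ send $O$ to the compression of $O\otimes I$. By antisymmetry, it does not matter on which $i$ qudits $O$ acts. The map $\iota$ commutes with the action of $\Ud$. By Fact~\ref{fact:pieri} and Schur's lemma, its restriction to $\VV_i^{(i)}$ is $\kappa$ times a Hilbert--Schmidt isometry onto $\VV_i^{(j)}$, for some $\kappa\ge0$. It suffices to show that $\kappa\ge1/\binom ji$.

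Let $A=\{1,\dots,i\}$ and $B=\{d-i+1,\dots,d\}$. The unit vector $\ket A\bra B\in\End(\HH_i)$ has weight $(1^i,0^{d-2i},(-1)^i)$. This weight does not occur in $\End(\HH_{i'})$ for $i'<i$, so $\ket A\bra B\in\VV_i^{(i)}$. Since $i\le d-j$, there is a set $L\subseteq[d]\setminus(A\cup B)$ of size $j-i$. By~\eqref{eq:split},
\[
\bra{A\cup L}\;\iota\big(\ket A\bra B\big)\;\ket{B\cup L}=\pm\binom ji^{-1}.
\]
Hence $\kappa\ge1/\binom ji$.
\end{proof}

\end{document}
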